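# Tree-Width and the Size of Semidefinite Tests for Static Arbitrage

Claude

*Autonomous unpublished manuscript*

**Abstract.** We fix finitely many baskets with integer weights on $n$ assets, the assets themselves included, and consider a one period market where the assets range over $[0,L]$ and calls on each basket are quoted at every integer strike. We show that, as $L\to\infty$, the smallest linear matrix inequality describing the arbitrage free prices has size $L^{w+o(1)}$, where $w$ is the matroid tree-width of the weight vectors. The lower bound allows arbitrary auxiliary variables, and a linear program attains the exponent. In particular, when all calls and spread options on a fixed number of assets are quoted, no exact semidefinite test improves on the exponent of the $O(L^n)$ linear program in the state prices.

**Keywords:** Static arbitrage, spread options, semidefinite lifts, matroid tree-width, sums of squares.

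## 1 Introduction

Option quotes in a one period market are consistent when some positive measure on the states reproduces them. With $n$ assets and $L$ possible values for each, searching for this measure is a linear program of size $O(L^n)$. D'Aspremont (2005) proposed to avoid the state prices and to test instead the positive semidefiniteness of matrices built from the quotes and from auxiliary moments. We ask how small a test of this kind can be made when its matrices may be chosen in any way.

The answer depends on which options trade. Calls on separate assets can be checked one asset at a time, while spread options tie the assets together. We therefore treat each family of baskets separately. For every fixed family of integer baskets containing the assets, with all integer strikes quoted, we find the optimal power of $L$. It is the same for semidefinite and for linear programs.

Explicit conditions for a single asset are due to Davis and Hobson (2007), and Bertsimas and Popescu (2002) showed that the multi-asset problem is NP-hard. Numerical methods include the moment relaxations of Henrion et al. (2021) and the algorithms of Neufeld, Papapantoleon and Xiang (2020). NP-hardness concerns a growing number of assets and gives no exponent for a fixed family of baskets.

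Unconditional bounds on the size of convex programs go back to Yannakakis (1991), whose factorization method was extended to semidefinite programs by Gouveia, Parrilo and Thomas (2013) and Fiorini et al. (2015). The closest precedent for our argument is Lee, Raghavendra and Steurer (2015), who turn lower bounds on the degree of sums of squares into lower bounds on size. Their Theorem 1.8 leaves a gap of more than a factor of two in the exponent. Kothari and Lin (2026) have since obtained exponential bounds for constraint satisfaction problems in a growing number of variables. Faenza, Muñoz and Pokutta (2022) show that formulations based on tree-width are close to optimal for some sets of binary vectors. To our knowledge, these works do not give the exact exponent for a prescribed structure, even for two assets and their spread.

Our proof has two halves. A test of size $L^{w-\delta}$ yields sums of squares of functions whose terms each see fewer than $w$ linear combinations of the assets, up to a bounded amount of extra information. We then build a nonnegative payoff with no such representation. It is a quadratic function of a lattice vector, and this vector is split into additive shares so that each term misses one share.

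The rest of this section defines the market, its width and the class of tests. Section 2 proves the lower bound and gives the matching linear program. Section 3 specializes the result to spread and index options.

### 1.1 The Market

Let $x\in\mathbb R^n$ be the asset values at maturity, with interest rates equal to zero. We fix a set $E$ of $k$ *baskets*. These are distinct nonzero linear forms $\ell_e$ with integer coefficients, and they include $x_1,\dots,x_n$. Put $B=\max_e\|\ell_e\|_1$. For a positive integer $L$, the traded securities are cash, the assets and the calls
$$(\ell_e(x)-K)^+,\qquad e\in E,\quad K\in\mathbb Z,\quad |K|\le BL .$$
Cash has price one. We write $\mathcal P_L$ for the set of price vectors obtained by integrating the payoffs against a probability measure on $[0,L]^n$. The baskets stay fixed as $L$ grows, and constants may depend on them.

### 1.2 The Width of a Market

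Suppose first that the only basket besides the assets is the index $x_1+\dots+x_n$. It is enough to specify the law of each pair $(x_1+\dots+x_{i-1},\,x_i)$ and to make consecutive laws agree on the partial sum they share. This takes $O(L^2)$ variables for every fixed $n$.

To extend this idea, define for $C\subseteq E$
$$D(C)=\{d:\ \ell_e(d)=0\text{ for all }e\notin C\},\qquad \kappa(C)=\dim D(C).$$
Thus $D(C)$ consists of the moves of the assets that affect only baskets in $C$. The spaces attached to disjoint sets form a direct sum. The function $\kappa$ is supermodular, because $n-\kappa(C)$ is the rank of the baskets outside $C$. The *width* of a partition $(C_1,\dots,C_j)$ of $E$, with empty parts allowed, is
$$n-\kappa(C_1)-\dots-\kappa(C_j).$$

A *decomposition* is a tree, with at least one inner node, whose leaves are labeled by the parts of a partition of $E$. The branches at an inner node define a partition of $E$. The width of the decomposition is the largest width of these partitions.

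**Definition 1.** The *width of the market* is the least integer $w\ge1$ for which some decomposition of width at most $w$ has at most one basket on each leaf.

This is the matroid tree-width of the weight vectors, introduced by Hliněný and Whittle (2006). A star shows that $w\le n$.

### 1.3 Semidefinite Tests

A *test of size $r$* is a set of price vectors
$$\mathcal T=\{p:\ A(p,y)\succeq0\text{ for some }y\},$$
where $A$ is an affine map into the symmetric $r\times r$ matrices. Linear equations on $(p,y)$ may be added at no cost, and the number of auxiliary variables $y$ is unrestricted. Several inequalities count for the sum of their orders, so a linear program with $r$ inequalities has size $r$.

The test is *sound* if $\mathcal T\supseteq\mathcal P_L$ and *exact* if $\mathcal T=\mathcal P_L$. The truncated moment conditions of d'Aspremont (2005) are sound tests once the support bound in them is large enough.

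A test *misses an arbitrage of size $c>0$* if it accepts prices at which a portfolio of the following kind costs less than $-c$. The portfolio holds cash and at most two units, long or short, of each call, and its payoff lies in $[0,1]$ for every $x\in\mathbb R^n$. An exact test misses no arbitrage.

## 2 The Size of No Arbitrage Conditions

We first extract a combinatorial obstruction from the width and use it to construct a payoff. We then describe what a small test can certify, and compare the two.

### 2.1 Brambles

The first lemma is the duality theorem for matroid tree-width of Amini, Mazoit, Nisse and Thomassé (2009), which extends that of Seymour and Thomas (1993). We include a proof along the lines of Lyaudet, Mazoit and Thomassé (2010).

**Lemma 2.** *If $w\ge2$, there is a family $\mathcal B$ of pairwise intersecting subsets of $E$, each with at least two elements, which contains a part of every partition of width less than $w$.*

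**Proof.** Every decomposition of width less than $w$ has a leaf label with at least two elements. Let $\mathcal B$ be minimal among the upward closed families of sets of size at least two that contain a leaf label of every such decomposition. Considering stars shows that $\mathcal B$ contains a part of every partition of width less than $w$.

Suppose that $\mathcal B$ has disjoint members $X,Y$, which we take minimal under inclusion. By minimality of $\mathcal B$, there are decompositions $T_X,T_Y$ of width less than $w$ whose only leaf labels in $\mathcal B$ are $X$ and $Y$ respectively. Choose complementary sets $Z\supseteq X$ and $Z'\supseteq Y$ maximizing $\kappa(Z)+\kappa(Z')$.

In $T_X$, replace the label $X$ by $Z$ and every other label $C$ by $C\cap Z'$. The partition $(C_0,\dots,C_j)$ at an inner node, with $X\subseteq C_0$, becomes $(C_0\cup Z,C_1\cap Z',\dots,C_j\cap Z')$. Its width does not increase, since
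$$
\begin{aligned}
\sum_{i\ge1}\big(\kappa(C_i)-\kappa(C_i\cap Z')\big)
&\le\kappa(Z'\cup C_1\cup\dots\cup C_j)-\kappa(Z')\\
&\le\kappa(Z)-\kappa(Z\cap C_0)\\
&\le\kappa(C_0\cup Z)-\kappa(C_0).
\end{aligned}
$$
The first and last steps use supermodularity, and the second uses the choice of $Z$.

Modify $T_Y$ symmetrically. Delete the leaves labeled $Z$ and $Z'$ and join their neighbors. The result is a decomposition of width less than $w$. Each of its labels is contained in a set outside $\mathcal B$, so none belongs to $\mathcal B$. This is a contradiction. ∎

Let $q>2^k$ be a prime dividing no nonzero minor of the matrix of weights. Reducing the baskets modulo $q$ leaves $\kappa$ unchanged. Let $\mathcal S$ be the set of all subspaces of dimension less than $w$ in the space of linear forms on $\mathbb F_q^n$. For $S\in\mathcal S$, let $S^\perp\subseteq\mathbb F_q^n$ be the common kernel of its elements. We must allow subspaces that are not spanned by baskets, since a test may use auxiliary securities.

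**Lemma 3.** *There are vectors $d_S\in S^\perp$ and nonempty, pairwise intersecting sets $C_S\subseteq E$, for $S\in\mathcal S$, such that:*

1. *$\ell_e(d_S)\ne0$ for all $e\in C_S$;*
2. *if $x\in\mathbb F_q^n$ satisfies $\ell_e(x)\in\{0,\ell_e(d_S)\}$ for all $e\in E$, then $\ell_e(x)/\ell_e(d_S)$ is the same for all $e\in C_S$.*

**Proof.** If $w=1$, the only subspace is $S=0$. Take one basket and a vector on which it does not vanish.

Let $w\ge2$ and fix $S$. Working over $\mathbb F_q$, put $J(A)=D(A)+D(E\setminus A)$. List the sets $A_1,\dots,A_j$ with $S^\perp\subseteq J(A_i)$, and put $J_i=J(A_1)\cap\dots\cap J(A_i)$, with $J_0=\mathbb F_q^n$.

We refine the trivial partition, keeping a distinguished part $C_i\in\mathcal B$ with $D(C_i)\subseteq J_i$. Start from $C_0=E$. At step $i$, split $C_{i-1}$ into $C_{i-1}\cap A_i$ and $C_{i-1}\setminus A_i$. We have
$$D(C_{i-1}\cap A_i)\oplus D(C_{i-1}\setminus A_i)=D(C_{i-1})\cap J(A_i),$$
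so the width rises by at most $\dim J_{i-1}-\dim J_i$. It therefore remains at most $n-\dim J_i\le\dim S<w$. Some part of the new partition belongs to $\mathcal B$. That part meets $C_{i-1}$, so it is one of the two new parts, and we call it $C_i$.

Set $C_S=C_j$. Each $A_i$ contains $C_S$ or is disjoint from it. A vector space over $\mathbb F_q$ is not a union of fewer than $q$ proper subspaces. We can thus choose $d_S\in S^\perp$ so that $d_S\in J(A)$ only when $A$ is on the list.

If $\ell_e(d_S)=0$, then $\{e\}$ is on the list, and $e\notin C_S$ because $|C_S|\ge2$. This proves (1). For (2), put $A=\{e:\ell_e(x)\ne0\}$. Then $d_S=x+(d_S-x)\in J(A)$, so $A$ contains $C_S$ or is disjoint from it. ∎

### 2.2 A Payoff That Is Not a Sum of Squares

Call a function of $N$ variables *degenerate* if it is a sum $\psi_1+\dots+\psi_N$ in which $\psi_i$ does not depend on the $i$th variable. The next lemma uses periodized Gaussians, a tool familiar from Banaszczyk (1993) and Aharonov and Regev (2005). Its interpolation step is that of Kergin (1980).

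**Lemma 4.** *For every $N\ge1$ there are a finite set $Y$, a nonnegative function $\Phi(y)=\sum_{i,j}\Phi_{ij}(y_i,y_j)$ on $Y^N$ and a function $h:Y^N\to\mathbb R$ such that*
$$\sum_y h(y)\Phi(y)<0,\qquad \sum_y h(y)|\psi(y)|^2\ge0\quad\text{for every degenerate }\psi:Y^N\to\mathbb C .$$

**Proof.** We work in $\mathbb R^m$, with $m$ large in terms of $N$. Implied constants depend only on $N$.

*Step 1: a lattice with a deep hole.* Let $r_m$ be the radius of the ball of volume one, so that $r_m^2\sim m/(2\pi e)$. The Minkowski–Hlawka theorem (Hlawka 1943) states that a centered ball of volume less than one avoids the nonzero points of some lattice of covolume one. Apply it with radius $r_m/2$. The dual lattice also has covolume one, so the balls of radius $r_m/2$ around its points do not cover $\mathbb R^m$. Rescaling the dual gives a lattice $\Lambda$ and a point $\beta$ such that
$$R(s)=\|s-\beta\|^2-2m\ge0\qquad(s\in\Lambda).$$
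Moreover, the nonzero vectors of $\Lambda^\perp=\{\lambda:\lambda\cdot\Lambda\subseteq2\pi\mathbb Z\}$ have length at least $c_0\sqrt m$, for an absolute constant $c_0>0$.

Put $g(\theta)=e^{-\|\theta\|^2/2}$ and $\chi(\theta)=\chi_0(\|\theta\|^2/m^{2/3})$, where $\chi_0$ is a fixed smooth real function equal to one on $[0,1]$ and to zero on $[4,\infty)$. Define $\eta$ by
$$H(\theta):=\sum_{\lambda\in\Lambda^\perp}e^{i\lambda\cdot\beta}(\chi g)(\theta+\lambda)=\sum_{s\in\Lambda}\eta(s)e^{i\theta\cdot(s-\beta)} .$$
The function $e^{i\theta\cdot\beta}H(\theta)$ is smooth and periodic, and $H(-\theta)=\overline{H(\theta)}$. Hence $\eta$ is real and decays faster than any power. For large $m$, the terms of the first sum have disjoint supports, and $H=g$ on the ball of radius $m^{1/3}$. Differentiating at zero gives
$$\sum_s\eta(s)R(s)=m-2m<0. \tag{1}$$

*Step 2: positivity on short exponential sums.* Let $\theta_1,\dots,\theta_N\in\mathbb R^m/\Lambda^\perp$. Consider a sum over the distinct nodes in this list,
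$$\psi(s)=\sum_\theta p_\theta(s)e^{i\theta\cdot s}, \tag{2}$$
where $p_\theta$ is a polynomial of degree less than the multiplicity of $\theta$. We claim that, for large $m$, every such function satisfies
$$\sum_s\eta(s)|\psi(s)|^2\ge0. \tag{3}$$

For some $a\in\{10^jm^{1/4}:0\le j\le N^2\}$, no distance between nodes lies in $(a,10a]$. The nodes then form clusters of diameter at most $a$, more than $10a$ apart. Lift cluster $j$ to a ball $O_j\subset\mathbb R^m$ of radius $a$, centered at a lift $c_j$ of one of its nodes. We can write
$$\psi(s)=\sum_j\Psi_j\big[\theta\mapsto e^{i\theta\cdot(s-\beta)}\big],$$
where $\Psi_j$ is a linear combination of derivatives at the nodes of cluster $j$, of orders less than their multiplicities. Consequently
$$\sum_s\eta(s)|\psi(s)|^2=\sum_{j,l}(\Psi_j\otimes\overline\Psi_l)\big[H(\theta-\theta')\big]. \tag{4}$$
On $O_j\times O_j$ the kernel equals $g(\theta-\theta')=g(\theta-c_j)\,g(\theta'-c_j)\,e^{(\theta-c_j)\cdot(\theta'-c_j)}$. The $j$th diagonal term is therefore
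$$\nu_j^2:=\sum_{\alpha\in\mathbb N^m}\frac1{\alpha!}\,\big|\Psi_j[(\theta-c_j)^\alpha g(\theta-c_j)]\big|^2 .$$

Let $\|f\|_j$ be the largest modulus on $O_j$ of a partial derivative of $f$ of order at most $N$. We show that
$$|\Psi_j[f]|\le m^{O(1)}e^{a^2/2}\,\nu_j\|f\|_j . \tag{5}$$
Put $u=f/g(\cdot-c_j)$, so that $\|u\|_j\le m^{O(1)}e^{a^2/2}\|f\|_j$. At a node $\theta_*$ of the cluster, expand
$$u(\theta)=u(\theta_*)+\sum_{\mu=1}^m(\theta-\theta_*)_\mu\int_0^1\partial_\mu u\big(\theta_*+t(\theta-\theta_*)\big)\,dt .$$
Expand each integral in the same way at the next node, and continue through the cluster, counting multiplicities. This writes $u$ as a polynomial of degree less than $N$ plus a remainder that vanishes at each node to the order of its multiplicity. The coefficients of the polynomial in $\theta-c_j$ have total modulus at most $m^{O(1)}\|u\|_j$. The functional $\Psi_j$ annihilates the remainder times $g(\cdot-c_j)$, and (5) follows.

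If $j\ne l$, every point of $O_j-O_l$ is at distance at least $8a$ from $\Lambda^\perp$. The derivatives of $H$ of order at most $2N$ are bounded there by $m^{O(1)}e^{-32a^2}$. Applying (5) in both variables bounds the $(j,l)$ term of (4) by $m^{O(1)}e^{-31a^2}\nu_j\nu_l$. Since $a^2\ge\sqrt m$, this is at most $\nu_j\nu_l/N$ for large $m$. This proves (3), and we now fix $m$.

*Step 3: additive shares.* Put $\Phi(y)=R(y_1+\dots+y_N)$ on $\Lambda^N$. It is nonnegative, and it is a sum of functions of two variables because $R$ is quadratic. Suppose that, for every finite $Y\subset\Lambda$, its restriction to $Y^N$ is a sum of squared moduli of degenerate functions.

A degenerate function is annihilated by every product $\Delta_1\cdots\Delta_N$, where $\Delta_i$ is a difference in the $i$th variable. Take pointwise limits of the Gram kernels of these sums of squares as $Y$ increases to $\Lambda$. We obtain a positive semidefinite kernel on $\Lambda^N$, with diagonal $\Phi$, that is annihilated by these products in each argument. Such kernels form a compact convex set in the product topology. The abelian group $\Lambda_0=\{y:\sum y_i=0\}$ acts on this set by translation, and the Markov–Kakutani theorem gives an invariant kernel.

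This kernel is the Gram kernel of a map $\varphi$ from $\Lambda^N$ to a separable Hilbert space, on which translations by $\Lambda_0$ act unitarily. By the spectral theorem, we may take the space to be an $L^2$ space on which they act by multiplication. Thus $\Phi=\int|\varphi_\omega|^2\,d\omega$, where almost every $\varphi_\omega$ is annihilated by the products $\Delta_1\cdots\Delta_N$ and has the form
$$\varphi_\omega(y)=e^{-i\sum_j\theta_j\cdot y_j}\,\psi_\omega(y_1+\dots+y_N),$$
with nodes $\theta_j$ depending on $\omega$. Writing $\tau_v$ for translation by $v$, we get
$$\prod_{j=1}^N(\tau_{v_j}-e^{i\theta_j\cdot v_j})\,\psi_\omega=0\qquad(v_1,\dots,v_N\in\Lambda).$$
So $\psi_\omega$ is annihilated by the product of the maximal ideals of the group ring $\mathbb C[\Lambda]$ at the nodes. Powers of distinct maximal ideals are comaximal, and a function annihilated by all differences of order $j$ is a polynomial of degree less than $j$. Hence $\psi_\omega$ has the form (2). Now $R=\int|\psi_\omega|^2d\omega$, and (3) contradicts (1) by Fubini's theorem.

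For some finite $Y$, then, $\Phi$ lies outside the convex cone generated by the squared moduli of degenerate functions on $Y^N$. This cone is closed, since it is generated by a compact set of nonnegative functions with sum one. A separating functional gives $h$. ∎

We now let the baskets read these shares. For a finite vector space $\Gamma$ over $\mathbb F_q$, identify $\Gamma^n$ with $\mathbb F_q^n\otimes\Gamma$. Each linear form on $\mathbb F_q^n$ then maps $\Gamma^n$ to $\Gamma$.

**Definition 5.** A function $\varphi$ from $\Gamma^n$ to a Hilbert space is *$T$-simple* if, for some subspace $\Gamma'\subseteq\Gamma$ of codimension at most $T$, it is a sum $\sum_{S\in\mathcal S}\varphi_S$ with $\varphi_S$ invariant under translations by $S^\perp\otimes\Gamma'$.

**Lemma 6.** *For every integer $T\geq 1$ there are a finite vector space $\Gamma$ over $\mathbb F_q$ and functions $f_e:\Gamma\to\mathbb R$ such that*
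$$F(z)=\sum_{e\in E}f_e(\ell_e(z))$$
*is nonnegative on $\Gamma^n$ and is not a finite sum of squared norms of $T$-simple functions.*

**Proof.** Take $Y,\Phi,h$ from Lemma 4 with $N=|\mathcal S|$, and index the variables by $\mathcal S$. Let $\Gamma$ be the direct sum of one block $\mathbb F_q^\sigma$ for each $S$. In this proof, $o(1)$ refers to $\sigma\to\infty$.

Call a nonempty intersection of $\{0,1\}^\sigma$ with an affine subspace of codimension at most $T$ a *slice*. There are at most $q^{(\sigma+1)T}$ slices. The indicator of a slice is a nonzero multilinear polynomial over $\mathbb F_q$ of degree at most $(q-1)T$, so a slice has at least $2^{\sigma-(q-1)T}$ points. Choose labels $y(b)\in Y$ for $b\in\{0,1\}^\sigma$ independently and uniformly. By Hoeffding's inequality and a union bound, we can fix them so that every label has frequency $(1+o(1))/|Y|$ in every slice, uniformly.

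Call $\gamma\in\Gamma$ *legal for $e$* if, for each $S$, all its coordinates in block $S$ belong to $\{0,\ell_e(d_S)\}$. When $e\in C_S$, dividing block $S$ of a legal value by $\ell_e(d_S)$ gives a string $b_S\in\{0,1\}^\sigma$. Assign each pair $(S,S')$ to one basket in $C_S\cap C_{S'}$. On legal values, let $f_e$ be the sum of the terms $\Phi_{SS'}(y(b_S),y(b_{S'}))$ assigned to $e$. On other values, let it be a large constant.

If every $\ell_e(z)$ is legal, Lemma 3(2) shows that all baskets in $C_S$ read the same string $b_S$. Then $F(z)$ is a value of $\Phi$. Otherwise the large constant makes $F(z)$ positive. So $F\ge0$. For $b=(b_S)_S$, put $z(b)=\sum_Sd_S\otimes b_S$, with $b_S$ placed in block $S$, and $y(b)=(y(b_S))_S$. We have
$$F(z(b))=\Phi(y(b)).$$

Suppose that $F$ is a finite sum of terms $\|\varphi\|^2$ with $\varphi$ $T$-simple. Fix one term, with its subspace $\Gamma'$. Congruence modulo $\Gamma'$ divides the binary strings in each block into slices. On a product $\mathbf B$ of such slices, $\varphi_S(z(b))$ does not depend on $b_S$, because $d_S\in S^\perp$.

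In each factor of $\mathbf B$, choose one string of each label, independently and uniformly. Restricting $\varphi(z(b))$ to the chosen strings gives a degenerate function on $Y^N$. Apply Lemma 4 to its coordinates, take expectations and multiply by $|\mathbf B|/|Y|^N$. This yields
$$\sum_{b\in\mathbf B}(1+o(1))\,h(y(b))\,\|\varphi(z(b))\|^2\ge0,$$
where the $o(1)$ is uniform in $b$, $\mathbf B$ and $\varphi$. Summing over $\mathbf B$ and $\varphi$, we find for uniformly distributed $b$ that
$$\mathbf E_b\,[(h\Phi)(y(b))]\ge-o(1)\max|h\Phi| .$$
The left side tends to $|Y|^{-N}\sum h\Phi<0$. This is a contradiction for large $\sigma$. ∎

### 2.3 What a Small Test Can Certify

Let $G$ be a finite vector space over $\mathbb F_q$. Attach a state $x(X)\in[0,L]^n$ to each $X\in G^n$. For a test of size $r$, let $\mathcal H$ be the space of functions $v$ from $G^n$ to the complex matrices of order $r+1$, with
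$$\|v\|^2=\mathbf E_X\|v(X)\|_F^2,$$
where $X$ is uniform and $\|\cdot\|_F$ is the Frobenius norm. We write $1_c$ for multiplication by the indicator of a set $c\subseteq G^n$. Constants in the next lemma depend only on $n$ and $q$.

**Lemma 7.** *Suppose that a sound test has size $r$, with $r+1\le\varepsilon^3|G|^w$ and $0<\varepsilon\le1$. There are a number $\lambda=O(\varepsilon^{2^{-w}})$ and orthogonal projections $\Pi_S$ on $\mathcal H$, for $S\in\mathcal S$, such that:*

1. *$\Pi_S$ commutes with multiplication by every function of $u(X)$, for $u\in S$;*
2. *$\|1_c\Pi_S\|\le\lambda$ whenever $c$ is a level set of a linear form $u\notin S$;*
3. *if a portfolio has payoff $\pi$ with values in $[0,2]$ and a nonnegative price at every accepted price vector, there are vectors $t_S\in\operatorname{range}\Pi_S$ of norm $O(1)$ with*
$$\mathbf E_X\Big|\pi(x(X))-\big\|\textstyle\sum_St_S(X)\big\|_F^2\Big|\le\lambda .$$

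**Proof.** We begin with the factorization of Gouveia, Parrilo and Thomas (2013) and Fiorini et al. (2015). Restrict $(p,y)$ to the affine hull of the feasible set, and remove the kernel common to all feasible matrices. The inequality becomes strictly feasible. By semidefinite duality, an affine function that is nonnegative on the feasible set equals $\operatorname{tr}(ZA(p,y))$ plus a nonnegative constant there, for some $Z\succeq0$.

By soundness, the payoff vector of each state $x(X)$ is accepted. Choose auxiliary variables for each. We obtain matrices $A_X\succeq0$ of order $r+1$ such that every portfolio in (3) satisfies
$$\pi(x(X))=\|v(X)\|_F^2,\qquad v(X)=A_X^{1/2}Z^{1/2},$$
for some $Z\succeq0$ of order $r+1$ depending on the portfolio.

The vector valued functions $X\mapsto A_X^{1/2}a$ form a space of dimension at most $r+1$. Let $P_0$ be the orthogonal projection onto it, and let $P$ act on $\mathcal H$ by applying $P_0$ to each column. Then $Pv=v$ and $\|1_cP\|^2\le\operatorname{tr}(1_cP_0)$.

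For any subspace $S$ of linear forms, an *$S$-cell* is a coset of $S^\perp\otimes G$. When $\dim S=w$, at most $(r+1)/\varepsilon^2$ of the $|G|^w$ cells have $\operatorname{tr}(1_cP_0)>\varepsilon^2$. Remove these cells for every such $S$. The remaining set $\Omega$ has density $1-O(\varepsilon)$. Put $V_w=1_\Omega P$.

We construct operators $V_w,\dots,V_0$ of norm $O(1)$ such that
$$\|1_cV_j\|\le\varepsilon_j=O(\varepsilon^{2^{j-w}})\qquad\text{for all $S$-cells $c$ with }\dim S=j .$$
This holds for $j=w$ with $\varepsilon_w=\varepsilon$. Given $V_{j+1}$ and a subspace $S$ of dimension $j$, let $\Pi_S$ be the spectral projection of
$$\sum_{S\text{-cells }c}1_cV_{j+1}V_{j+1}^*1_c \tag{6}$$
for the eigenvalues above $\varepsilon_{j+1}$. It commutes with the indicators of $S$-cells, which gives (1). For each such cell,
$$\|1_c(I-\Pi_S)V_{j+1}\|^2\le\varepsilon_{j+1}. \tag{7}$$
Let $c'$ be a level set of a form $u\notin S$. Each $c\cap c'$ is a cell of a subspace of dimension $j+1$. The operator (6) dominates $\varepsilon_{j+1}\Pi_S$, so
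$$\|1_{c'}\Pi_S\|^2\le\varepsilon_{j+1}^{-1}\max_c\|1_{c\cap c'}V_{j+1}\|^2\le\varepsilon_{j+1}. \tag{8}$$
This gives (2).

Set $V_j=(I-\sum_{\dim S=j}\Pi_S)V_{j+1}$. If $S'\ne S$ also has dimension $j$, every $S$-cell lies in a level set of a form outside $S'$. Hence (7) and (8) give $\|1_cV_j\|=O(\sqrt{\varepsilon_{j+1}})$, completing the induction.

Finally, put $t_S=\Pi_SV_{\dim S+1}v$. Then $\sum_St_S=1_\Omega v-V_0v$. The only cell of the zero subspace is $G^n$, so $\|V_0\|\le\varepsilon_0$. Since $\pi\le2$ and $\Omega$ has density $1-O(\varepsilon)$, (3) follows. ∎

### 2.4 Main Result: The Lower Bound

**Theorem 8.** *Fix integer baskets as in §1.1, and let $w$ be the width of the market. For every $\delta>0$ there are $c>0$ and $L_0$ such that, for $L\ge L_0$, every sound test of size at most $L^{w-\delta}$ misses an arbitrage of size $c$. In particular, exact tests have size at least $L^{w-o(1)}$.*

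**Proof.** We may assume $\delta<1$. If the statement fails, there is a sequence $L\to\infty$ with sound tests of size $r\le L^{w-\delta}$ that miss no arbitrage of size $c_L$, where $c_L\to0$.

*Step 1: the states.* For a prime $q$ as in §2.1, put $Q=2Bq$. Let $\tau$ be the largest integer with $Q^\tau\le L$. Using digits, identify $G=\mathbb F_q^\tau$ with
$$\mathcal D=\Big\{2\sum_{j<\tau}a_jQ^j:\ a_j\in\{0,\dots,q-1\}\Big\}\subset[0,L-1].$$
This defines a state $x(X)\in\mathcal D^n$ for each $X\in G^n$. A basket applied to a vector of digits has absolute value less than $Q/2$. The integer $\ell_e(x(X))$ therefore determines $\ell_e(X)\in G$.

As $\log q/\log Q\to1$ with $q$, we can fix $q$ so that $|G|^w\ge L^{w-\delta/2}$ for large $L$. Lemma 7 applies with $\varepsilon^3=2L^{-\delta/2}$. Then $\lambda$ is bounded by a negative power of $L$, and $\dim\mathcal H$ by a positive power. Fix an integer $T$ such that
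$$\lambda^{2T/n}\dim\mathcal H\to0. \tag{9}$$
Take $\Gamma$ and $F$ from Lemma 6. They do not depend on $L$. Scale $F$ so that $|f_e|\le\rho:=1/(k+knB)$ for every $e$.

*Step 2: the portfolios.* Let $\xi:G\to\Gamma$ be linear, acting on $G^n$ coordinatewise. A butterfly $(1-|\ell_e(x)-K|)^+$ is a combination of three calls. For each distinct value $K=\ell_e(x(X))$, hold $f_e(\xi\ell_e(X))$ butterflies centered at $K$. The centers are even integers, so the resulting payoff $\tilde f_e(\ell_e(x))$ has $|\tilde f_e|\le\rho$, and $\tilde f_e$ is $\rho$-Lipschitz. Put
$$\pi_\xi(x)=\sum_e\tilde f_e(\ell_e(x))+\rho kB\sum_{i=1}^n\min\{1,\operatorname{dist}(x_i,\mathcal D)\}.$$
The second sum is also made of cash and butterflies with even centers. The whole portfolio holds at most one unit of each butterfly, hence at most two units of each call.

We have $\pi_\xi(x(X))=F(\xi X)\ge0$ and $\pi_\xi\le1$. If every coordinate of $x$ is within one of $\mathcal D$, comparison with a nearest point of $\mathcal D^n$ gives $\pi_\xi(x)\ge0$. Otherwise the second term is at least $\rho k$, and again $\pi_\xi(x)\ge0$.

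By assumption, $\pi_\xi+c_L$ has a nonnegative price at every accepted price vector. Lemma 7 gives bounded vectors $t_S$, depending on $\xi$, whose sum $t$ satisfies
$$\mathbf E_X\big|F(\xi X)-\|t(X)\|_F^2\big|\le\lambda+c_L. \tag{10}$$
The projections $\Pi_S$ do not depend on $\xi$.

*Step 3: a random portfolio.* Choose $\xi$ uniformly among linear maps. For a linear functional $M$ on $\Gamma^n$, put $\chi_M(z)=\exp(2\pi iM(z)/q)$. Let $U_M$ be multiplication by $\chi_M(\xi X)$ on $\mathcal H$. For $\gamma\in\Gamma$, let $M_\gamma$ be the linear form $d\mapsto M(d\otimes\gamma)$ on $\mathbb F_q^n$.

Call a pair $\alpha=(S,M)$ a *letter*, and define
$$P_\alpha=U_M\Pi_SU_M^*,\qquad\Gamma_\alpha=\{\gamma\in\Gamma:\ M_\gamma\in S\}.$$
The set of letters is finite and independent of $L$. Each $\Gamma_\alpha$ has codimension at most $n$. A *word* is a product $P_{\alpha_j}\cdots P_{\alpha_1}$. It is *forbidden* if $\Gamma_{\alpha_1}\cap\dots\cap\Gamma_{\alpha_j}$ has codimension greater than $T$. We claim that a forbidden word satisfies
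$$\mathbf E_\xi\|P_{\alpha_j}\cdots P_{\alpha_1}\|_F^2\le\lambda^{2T/n}\dim\mathcal H. \tag{11}$$

Fix $\gamma\in\Gamma$ and replace $\xi$ by $\xi+\zeta(\cdot)\gamma$, where $\zeta$ is an independent uniform linear functional on $G$. This preserves the law of $\xi$ and multiplies $U_M$ by $\exp(2\pi i\,\zeta(M_\gamma(X))/q)$. If $\gamma\in\Gamma_\alpha$, Lemma 7(1) shows that $P_\alpha$ is unchanged. If $\gamma\notin\Gamma_\alpha$, the average of $P_\alpha$ over $\zeta$ is
$$U_M\Big(\sum_c1_c\Pi_S1_c\Big)U_M^*,$$
where $c$ runs over the level sets of $M_\gamma$. By Lemma 7(2), this has norm at most $\lambda^2$.

Let $Y_i=P_{\alpha_i}\cdots P_{\alpha_1}$, with $Y_0=I$. Then
$$\|Y_i\|_F^2=\operatorname{tr}(Y_{i-1}^*P_{\alpha_i}Y_{i-1})\le\|Y_{i-1}\|_F^2 .$$
Whenever the intersection of the subspaces shrinks at step $i$, choose $\gamma$ in the previous intersection but outside $\Gamma_{\alpha_i}$. The replacement above fixes $Y_{i-1}$, so $\mathbf E\|Y_i\|_F^2\le\lambda^2\,\mathbf E\|Y_{i-1}\|_F^2$. A forbidden word has more than $T/n$ such steps. This proves (11).

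There are countably many words, and $\xi$ is surjective with probability tending to one. By (9), (11), Markov's inequality and a diagonal argument, we can choose a surjective $\xi$ for each large $L$ so that every forbidden word tends to zero in operator norm.

*Step 4: the limit.* Pass to an ultraproduct of the spaces $\mathcal H$ along a nonprincipal ultrafilter, keeping the same notation. Forbidden words now vanish. For $z\in\Gamma^n$, the operator
$$I_z=|\Gamma|^{-n}\sum_M\overline{\chi_M(z)}\,U_M$$
comes from the indicator of $\{X:\xi X=z\}$, a set of density $|\Gamma|^{-n}$. Thus (10) gives
$$F(z)=|\Gamma|^n\|I_zt\|^2. \tag{12}$$

Let $Z_\alpha$ be the projection onto the closed span of the ranges of $YP_\alpha$, where $Y$ runs over all words, including the empty one. This space is invariant under every $P_\beta$, so $Z_\alpha$ commutes with every $P_\beta$. It is also invariant under every operator commuting with all the $P_\beta$. Hence the projections $Z_\alpha$ commute with each other.

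If $Z$ is a product of these projections, then $ZYP_\alpha=YP_\alpha Z$. By induction, the range of $Z_{\alpha_1}\cdots Z_{\alpha_j}$ lies in the closed span of the ranges of words containing all the letters $\alpha_1,\dots,\alpha_j$. For a set $W$ of letters, put
$$\Theta_W=\prod_{\alpha\in W}Z_\alpha\prod_{\alpha\notin W}(I-Z_\alpha),\qquad\Gamma_W=\bigcap_{\alpha\in W}\Gamma_\alpha .$$
The $\Theta_W$ are mutually orthogonal projections with sum $I$. Since forbidden words vanish, $\Theta_W=0$ unless $\Gamma_W$ has codimension at most $T$.

By (12), we have $F=\sum_W\|\varphi_W\|^2$, where
$$\varphi_W(z)=|\Gamma|^{n/2}\,\Theta_WI_zt=|\Gamma|^{-n/2}\sum_{S}\sum_M\overline{\chi_M(z)}\,\Theta_WU_Mt_S .$$
The vector $U_Mt_S$ lies in the range of $P_{(S,M)}$, hence in that of $Z_{(S,M)}$. So only letters $(S,M)\in W$ contribute. For such a letter, $M$ vanishes on $S^\perp\otimes\Gamma_W$. Every nonzero $\varphi_W$ is therefore $T$-simple, which contradicts Lemma 6. ∎

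The portfolio in Theorem 8 holds $O(L)$ calls. The accepted price vector thus differs from every point of $\mathcal P_L$ by at least $c'/L$ in some call price, where $c'>0$ depends only on the baskets and on $\delta$.

### 2.5 A Matching Linear Program

The upper bound adapts the classical gluing of marginal laws along a tree; see Vorob'ev (1962) and Wainwright and Jordan (2008).

**Theorem 9.** *For fixed integer baskets as in §1.1, there is an exact test given by a linear program of size $O(L^w)$.*

**Proof.** The strike hyperplanes cut $[0,L]^n$ into polytopes on which all payoffs are affine. By Cramer's rule, their vertices lie in the grid $\mathcal G=[0,L]^n\cap\Delta^{-1}\mathbb Z^n$, for an integer $\Delta$ depending only on the baskets. Every point of $\mathcal P_L$ therefore comes from a law on $\mathcal G$.

Take a decomposition as in Definition 1, with the spaces $D(C)$ now over $\mathbb R$. At an inner node $t$ with parts $C_i$, put $D_t=\bigoplus_iD(C_i)$. At a leaf with label $C$, put $D_t=D(E\setminus C)$. Each $D_t$ is a rational subspace of codimension at most $w$, so the image of $\mathcal G$ in $\mathbb R^n/D_t$ has $O(L^w)$ points.

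The variables of the program are one probability law on each of these images. An edge of the tree splits $E$ into two sets $A,A'$. We require the laws at its ends to have the same image in $\mathbb R^n/(D(A)+D(A'))$. The law at the leaf of $e$ is a law for $\ell_e(x)$, and we require it to reproduce the quotes on that basket. This test is sound.

Conversely, take a feasible solution and couple its laws along the tree. We obtain random representatives $x_t\in\mathcal G$ with $x_{t'}-x_t\in D(A)+D(A')$ across each edge. Root the tree. For each edge from a parent $t$ to a child $t'$, take the component of $x_{t'}-x_t$ in the space attached to the child's side. Let $x$ be the representative at the root plus the sum of these components.

Only edges on the path to the leaf of $e$ contribute to $\ell_e(x)$, and their contributions telescope. Hence $\ell_e(x)$ equals its value at that leaf. The coordinates are among the baskets, so $x\in[0,L]^n$, and the law of $x$ reproduces all the quotes. ∎

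## 3 Example: Spread and Index Options

Suppose that the baskets are the assets and the spreads $x_i-x_j$ along the edges of a graph on $\{1,\dots,n\}$. Set $x_0=0$ and view each asset as a spread against $x_0$. The baskets then represent the cycle matroid of the graph with one extra vertex joined to all the others. Adding this vertex raises the tree-width by one. Hliněný and Whittle (2006, with the 2009 addendum) proved that a graph with at least one edge has the same tree-width as its cycle matroid. Theorems 8 and 9 give the following.

**Corollary 10.** *Fix a graph of tree-width $t$ on the assets. If calls on the assets and on the spreads along its edges are quoted at all integer strikes, the smallest exact semidefinite test has size $L^{t+1+o(1)}$ as $L\to\infty$.*

The assets together with their index represent the cycle matroid of a cycle, so that market has width two. For fixed $n$, we obtain these exponents.

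| Baskets besides the assets | Smallest exact test |
|---|---|
| None | $L^{1+o(1)}$ |
| The index $x_1+\dots+x_n$, with $n\ge2$ | $L^{2+o(1)}$ |
| Consecutive spreads $x_i-x_{i+1}$, with $n\ge2$ | $L^{2+o(1)}$ |
| Consecutive spreads and $x_1-x_n$, with $n\ge3$ | $L^{3+o(1)}$ |
| All spreads $x_i-x_j$ | $L^{n+o(1)}$ |

Two assets and their spread form the case study of d'Aspremont (2005). Once all integer strikes are quoted, that market has $O(L)$ prices, yet every exact semidefinite test has size at least $L^{2-o(1)}$. The last row shows that ordinary calls and spread options already force the exponent of the full state grid.

## 4 Conclusion

For fixed integer baskets that include the assets and are quoted at all integer strikes, the size of the smallest exact semidefinite test has exponent equal to the tree-width of the baskets. A linear program in local state prices attains this exponent. The lower bound concerns a single matrix inequality that is affine in the quotes, and it does not restrict algorithms that build a different program for each price vector. Our proof leaves a factor $L^{o(1)}$ undetermined and gives no explicit value for the missed arbitrage $c$ in terms of $\delta$.
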